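# VEMA: Verifying Reinforcement Learning Policies with Model Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes are needed to verify that a policy from an untrusted source is $\varepsilon$-optimal, when the verifier can only run the system from its initial state. With $N$ state-action pairs, learning such a policy requires order $N/\varepsilon^2$ episodes even if exploration is easy. We propose **VE**rification by **M**odel **A**udits (VEMA), a protocol with a single message. For systems with coverability $C$, its verifier uses $\tilde O(\sqrt{CN}/\varepsilon^2)$ episodes plus a term of lower order in $1/\varepsilon$. We prove that no interactive protocol improves the leading term by more than logarithmic factors. When some policy has bounded concentrability, we determine the cost of verification at every accuracy: it is $\tilde\Theta(\sqrt N/\varepsilon^2+N/\varepsilon)$. The second term is absent in classification. It implies that at constant accuracy a prover saves at most logarithmic factors, even on systems with uniform transitions.

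## 1 Introduction

Policies are often trained by one party and deployed by another. The recipient can estimate the value of a policy from a few rollouts, but rollouts do not reveal whether a much better policy exists. Ruling this out requires evidence about states that the delivered policy never visits. We ask whether the trainer, who may be lying, can make that evidence cheaper to obtain than training from scratch.

**Related Works** Goldwasser et al. (2021) formalize this question for supervised learning as PAC verification. There the savings can be quadratic in the VC dimension, and Mutreja & Shafer (2023) prove that they cannot be larger. Christ et al. (2025) obtain savings for smooth strategies in bandits and games, where any arm can be queried at will. These results leave the case of reinforcement learning (RL) open. An RL verifier has to reach a state before it can test a claim about it, and the prover may also lie about which states can be reached. To our knowledge, no earlier protocol for episodic RL uses fewer episodes than learning. Table 1 compares the settings, and Appendix A gives further background.

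**Contributions**

1. We propose VEMA, in which the prover sends a model and the verifier audits it. The protocol rests on a bound for the true optimal value that is evaluated entirely along trajectories of the claimed model.
2. We show that at high accuracy the minimax cost of verification is $\tilde\Theta(\sqrt{CN}/\varepsilon^2)$. Thus the size $N$ in the cost of learning is replaced by the geometric mean of size and coverability.
3. Under bounded concentrability, we show that the cost is $\tilde\Theta(\sqrt N/\varepsilon^2+N/\varepsilon)$ for all $\varepsilon\le1/4$, and we attain it in polynomial time. Our lower bounds allow any number of rounds and unbounded computation.

*Table 1: Methods for certifying near-optimality.*

| | Multi-step systems | Untrusted prover | Fewer samples than learning |
|---|---|---|---|
| Dann et al. (2019) | ✓ | ✗ | ✗ |
| Goldwasser et al. (2021); Mutreja & Shafer (2023) | ✗ | ✓ | ✓ |
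| Christ et al. (2025) | ✗ | ✓ | ✓ |
| **VEMA** | ✓ | ✓ | ✓ |

## 2 Problem Setting

We consider a finite Markov decision process (MDP) $M$ with initial state $s_0$ and two terminal states, success $\top$ and failure $\bot$. The set $\mathcal X$ of state-action pairs is known and has at most $N$ elements. A pair $x=(s,a)$ leads to a state drawn from an unknown distribution $P_x$. Transitions move forward in a known ordering of the states, so an episode visits each pair at most once.

Policies may be randomized and history-dependent. We write $J(\pi)$ for the probability of success, $V^*$ for the optimal value function, and $d^\pi(x)$ for the probability of visiting $x$. A policy is $\varepsilon$-optimal if $J(\pi)\ge V^*(s_0)-\varepsilon$. Finite-horizon problems with per-step rewards reduce to this setting (Corollary 5.8).

Throughout, $\varepsilon\in(0,1/4]$, $P_xF=\sum_{s'}P_x(s')F(s')$ and $\langle d,b\rangle=\sum_xd(x)b(x)$. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log(N/\varepsilon)$.

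**Task** A prover and a verifier exchange messages. Each can privately run episodes of $M$ from $s_0$, and neither can reset $M$ to another state. The verifier then rejects or outputs a policy. A protocol *verifies* a class $\mathcal M$ if it has the following two properties.

- *Completeness.* For $M\in\mathcal M$ and the honest prover, the verifier outputs an $\varepsilon$-optimal policy with probability at least $0.9$.
- *Soundness.* For every $M$ and every prover, the verifier outputs a policy that is not $\varepsilon$-optimal with probability at most $0.1$.

The *cost* of the protocol is the largest number of episodes that the verifier runs.

## 3 Verification Strategies in RL

Suppose that the prover sends a model $\hat M$. We mark all quantities computed in $\hat M$ with a hat, and write $\hat V$ for its optimal value function. Let $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. The model can be wrong at $x$ in two senses, measured by
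$$\delta(x)=\max\{0,(P_x-\hat P_x)\hat V\},\qquad h^2(x)=h^2(P_x,\hat P_x).$$

**Relearning** The verifier can ignore the message. This costs $\Omega(N/\varepsilon^2)$ episodes already for one binary decision in a uniformly random context, by the standard lower bound for agnostic classification (Anthony & Bartlett, 1999).

**Testing transitions** The verifier can test whether $h^2$ is of order $\varepsilon^2$ on average. Each $P_x$ may have $N$ outcomes, so this multiplies the cost of a scalar test by about $\sqrt N$.

**Testing values** The error $\delta(x)$ concerns a scalar and is cheaper to test. However, the claimed model determines where the verifier looks. A few large errors may appear negligible in $\hat M$, while a policy in $M$ steers directly to them. Theorem 5.7 shows that this obstacle is real.

## 4 VEMA: Verification by Model Audits

VEMA tests values precisely and transitions coarsely. Let $\alpha=\varepsilon/100$ and let $K\ge1$ be a parameter. The verifier computes a deterministic Markov optimal policy $\hat\pi$ of $\hat M$ and outputs it if the following checks pass.

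1. **Rollouts.** Estimate $J(\hat\pi)$ to within $\varepsilon/4$ with probability $0.99$. Reject if the estimate is below $\hat V(s_0)-\varepsilon/4$.
2. **Value audit.** Test $M=\hat M$ against the alternative
$$\max_\pi\langle\hat d^\pi,\delta\rangle>\alpha.\tag{V}$$
3. **Transition audit.** Test $M=\hat M$ against the alternative
$$\max_\pi\langle\hat d^\pi,h^2\rangle>K\alpha.\tag{T}$$

These checks suffice for $K=1$. A larger $K$ makes the transition audit cheaper, but requires a fourth check that limits the gain from an undetected transition error.

For a bonus $b\ge0$, define its clipped value in the claimed model by $W_b(\top)=W_b(\bot)=0$ and
$$W_b(s)=\min\Big\{1,\max_a\big[b(s,a)+\hat P_{s,a}W_b\big]\Big\}.$$
Let $\psi(w)=3w-w^2$, and let $\widehat{\mathrm{Var}}_x$ denote variance under $\hat P_x$. For a function $F$ with values in $[0,3]$, we call $x$ *$u$-accurate for $F$* if
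$$(P_x-\hat P_x)F\le2\sqrt{u\,\widehat{\mathrm{Var}}_xF}+3u.$$

4. **Bonus audit.** Choose uncertainty levels $u:\mathcal X\to(0,1]$. Test that every $x$ is $u(x)$-accurate for the two known functions
$$F_1=\hat V+\psi(\hat V)/K,\qquad F_2=\psi(W_{31u}).$$

Appendix B specifies how the audits collect their data.

## 5 Theoretical Results

### 5.1 Assumptions

Let $w(x)=\max_\pi d^\pi(x)$. Each upper bound uses one of the following assumptions, and only for completeness.

**Assumption 5.1 (Coverability).** For a known $C\in[1,N]$, we have $C(M):=\sum_xw(x)\le C$.

**Assumption 5.2 (Concentrability).** For a known $\kappa\in[1,N]$, some policy $\mu$ satisfies $w\le\kappa d^\mu$. We write $\kappa(M)$ for the smallest such constant.

The first quantity is the cumulative reachability of Xie et al. (2023), summed over time steps. The second assumption is standard in offline RL (Chen & Jiang, 2019). The verifier is not given $\mu$.

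### 5.2 Upper bounds

We begin by showing that the audits control the true optimal value.

**Lemma 5.3.** *For all $M$ and $\hat M$,*
$$V^*(s_0)-\hat V(s_0)\le3\max_\pi\langle\hat d^\pi,\delta+12h^2\rangle.\tag{1}$$
*If every $x$ is $u(x)$-accurate for $F_1$ and $F_2$, then also*
$$V^*(s_0)-\hat V(s_0)\le93K\max_\pi\langle\hat d^\pi,u\rangle+3\max_\pi\langle\hat d^\pi,\delta+12h^2/K\rangle.\tag{2}$$

*Proof Sketch*: We treat the model error as a reward and compute its value in $\hat M$. Moving this value to the true dynamics creates a variance term, which the concavity of $\psi$ cancels.

**Theorem 5.4 (Concentrability setting).** *Under Assumption 5.2, VEMA has cost*
$$\tilde O\Big(\frac{\kappa\sqrt N}{\varepsilon^2}+\frac{\kappa N}{\varepsilon}\Big).$$
*The verifier and the honest prover run in time polynomial in $N$ and $1/\varepsilon$.*

*Proof Sketch*: We set $K=1$ and run two identity tests under an exploratory policy of $\hat M$. For the value audit, we first compress each next state to one of $O(\log N)$ symbols.

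**Theorem 5.5 (Coverability setting).** *Under Assumption 5.1, VEMA has cost*
$$\tilde O\Big(\frac{\sqrt{CN}}{\varepsilon^2}+\frac{KN}{\varepsilon}\Big),\qquad K=\min\{N^{1/4},(C/\varepsilon)^{1/5}\}.$$
*The honest prover runs in polynomial time.*

*Proof Sketch*: Identity tests benefit from repeated visits to the same pairs. We therefore pack the state-action space with sets that one policy can visit together, and audit a random selection of these sets at each scale.

Up to logarithms, this is cheaper than learning whenever $C\ll N$ and $\varepsilon\ll C^{-1/4}$.

### 5.3 Lower bounds

In both theorems, $N$ exceeds a universal constant and the protocol is arbitrary.

**Theorem 5.6.** *For $3\le C\le N$, verifying the class $\{C(M)\le C\}$ has worst-case cost $\Omega(\sqrt{CN}/\varepsilon^2)$. Verifying $\{\kappa(M)\le2\}$ has worst-case cost $\Omega(\sqrt N/\varepsilon^2)$.*

*Proof Sketch*: We hide a perturbed classification problem among $\Theta(C)$ unperturbed ones, each of size $\Theta(N/C)$.

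**Theorem 5.7.** *Verifying the class $\{\kappa(M)\le2,\ C(M)\le4\log_2N\}$ has worst-case cost $\Omega\big(N/(\varepsilon\log^3N)\big)$. This holds with two actions and horizon $O(\log N)$, even if soundness is required only when $\kappa(M),C(M)\le4\log_2N$.*

*Proof Sketch*: The prover claims that all transitions are uniform. In the true system, hidden actions halve the set of possible states at every step and lead to a few rewarding states. The two systems look alike as long as the observed trajectories form a forest with small components.

Consequently, Theorem 5.5 is tight up to logarithms for $3\le C\le N$ and $\varepsilon\le\sqrt C\,N^{-3/4}$. For every constant or polylogarithmic $\kappa\ge2$, Theorem 5.4 is tight up to logarithms at all accuracies.

Finally, consider $S$ states, $A$ actions, horizon $H$, time-dependent transitions and per-step rewards in $[0,1]$. Let $C_{\rm cov}=\max_t\sum_{s,a}\max_\pi d_t^\pi(s,a)$. The minimax cost of learning here is $\tilde\Theta(H^3SA/\varepsilon^2)$ (Domingues et al., 2021; Zhang et al., 2024).

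**Corollary 5.8 (Per-step rewards).** *Given a bound on $C_{\rm cov}$, verification has cost*
$$\tilde O\Big(\frac{H^3\sqrt{C_{\rm cov}SA}}{\varepsilon^2}+\frac{H(HSA)^{5/4}}{\varepsilon}\Big).$$
*The first term is necessary for $A=2$, large $S$, $10\le C_{\rm cov}\le S$ and $H\ge3\log_2S+12$.*

## 6 Conclusion

An untrusted prover reduces the cost of obtaining a highly accurate policy from $N/\varepsilon^2$ to $\sqrt{CN}/\varepsilon^2$ episodes, and no further. At constant accuracy, the need to check what can be reached removes this advantage, even when exploration is easy.

Two questions remain under coverability alone. At intermediate accuracies, our second term exceeds the lower bound of Theorem 5.7 by the factor $K$. Moreover, the verifier of Theorem 5.5 solves a packing problem for which we do not give a polynomial-time algorithm.

## References

- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
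- Ariu, K., Wang, P.-A., Proutiere, A., and Abe, K. Policy testing in Markov decision processes. arXiv:2505.15342, 2025.
- Brafman, R. and Tennenholtz, M. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- Bun, M., Desai, R., and Ferreira Pinto Jr., R. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- Chen, J. and Jiang, N. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- Chiesa, A. and Gur, T. Proofs of proximity for distribution testing. *ITCS*, 2018.
- Christ, M., Reichman, D., and Shafer, J. Protocols for verifying smooth strategies in bandits and games. Preprint, 2025.
- Dann, C., Li, L., Wei, W., and Brunskill, E. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.
- Daskalakis, C., Dikkala, N., and Gravin, N. Testing symmetric Markov chains from a single trajectory. *COLT*, 2018a.
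- Daskalakis, C., Kamath, G., and Wright, J. Which distribution distances are sublinearly testable? *SODA*, 2018b.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Goldreich, O. *Introduction to Property Testing*. Cambridge University Press, 2017.
- Goldwasser, S., Rothblum, G., Shafer, J., and Yehudayoff, A. Interactive proofs for verifying machine learning. *ITCS*, 2021.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
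- Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- Mossel, E., Neeman, J., and Sly, A. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.
- Mutreja, S. and Shafer, J. PAC verification of statistical algorithms. *COLT*, 2023.
- Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- Sukhija, B., Treven, L., Sferrazza, C., Dörfler, F., Abbeel, P., and Krause, A. SOMBRL: Scalable and optimistic model-based RL. arXiv:2511.20066, 2025.
- Wang, Z., Zhou, D., Lui, J., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.
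- Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Zhang, Z., Chen, Y., Lee, J., and Du, S. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

## A Related Work

**Verification of learning** Sending a distribution and testing its identity is a standard way to build a proof system (Chiesa & Gur, 2018; Goldwasser et al., 2021). Bun et al. (2026) study this connection in general. Our reduction for lower bounds follows Mutreja & Shafer (2023), and the case of constant $C$ in Theorem 5.6 is essentially their bound, based on the construction of Paninski (2008).

**Certification in RL** Dann et al. (2019) compute optimality certificates from the learner's own data. Ariu et al. (2025) use a generative model to test whether the value of one policy exceeds a threshold. Neither work involves a prover.

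**Value bounds from bonuses** Lemma 5.3 uses two techniques from Sukhija et al. (2025), who build on Kakade et al. (2020): bounding the true value by a bonus accumulated in one estimated model, and repeating the comparison with the uncertainty in the role of the reward. Clipped bonus recursions appear in Ménard et al. (2021), inverse-count bonuses with an additive slack in Lee & Oh (2025), and variance-sensitive Hellinger comparisons in Wang et al. (2025).

**Testing and planted structure** We extract independent samples from trajectories as in Daskalakis et al. (2018a). The allocation in Lemma B.6 is Levin's work investment strategy (Goldreich, 2017). Hidden sets of states also underlie the offline RL lower bounds of Foster et al. (2022). The observation that trees carry little evidence of a planted partition is familiar from block models (Mossel et al., 2015).

## B Proofs

### B.1 Preliminaries

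For distributions $p,q$ we have $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Multiplying by $F-qF$, summing and applying Cauchy–Schwarz gives
$$(p-q)F\le2\sqrt{h^2(p,q)\,\mathrm{Var}_qF}+h^2(p,q)\max|F-qF|.\tag{3}$$
Hence every $x$ is $h^2(x)$-accurate for every $F$ with values in $[0,3]$. It is also trivially $1$-accurate.

We use two published results on testing from i.i.d. samples of an unknown distribution $p$.

**Lemma B.1 (Daskalakis et al., 2018b, with a majority vote).** *Let $q$ be a known distribution on $D$ points, $\gamma\in(0,2]$ and $\beta\in(0,1/2)$. A polynomial-time test distinguishes $p=q$ from $h^2(p,q)\ge\gamma$ with error probability $\beta$, using $O(\sqrt D\log(1/\beta)/\gamma)$ samples.*

**Lemma B.2 (Le Cam, 1986, Chapter 16).** *Let $\mathcal P$ be a convex set of distributions with $h^2(p,q)\ge u$ for all $p\in\mathcal P$. A test with $k$ samples distinguishes $p=q$ from $p\in\mathcal P$ with error probability at most $e^{-ku/2}$.*

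We realize transitions through *lists*. Each pair $x$ has an independent infinite list of i.i.d. draws from $P_x$, and the $j$-th visit to $x$ uses the $j$-th entry. This does not change the law of the interaction. Each test uses fresh episodes and fresh lists.

### B.2 Proof of Lemma 5.3

On $[0,1]$ we have $1\le\psi'\le3$, $\psi(0)=0$ and $\psi(1)=2$. For $f$ with values in $[0,1]$,
$$\hat P_x\psi(f)=\psi(\hat P_xf)-\widehat{\mathrm{Var}}_xf,\qquad\widehat{\mathrm{Var}}_x\psi(f)\le9\,\widehat{\mathrm{Var}}_xf.\tag{4}$$
If $x$ is $u$-accurate for $\psi(f)$, then
$$(P_x-\hat P_x)\psi(f)\le6\sqrt{u\,\widehat{\mathrm{Var}}_xf}+3u\le\widehat{\mathrm{Var}}_xf+12u,$$
and so $P_x\psi(f)\le\psi(\hat P_xf)+12u$.

Let $x=(s,a)$ with $W_b(s)<1$. Then $\hat P_xW_b\le W_b(s)-b(x)$. Since $\psi'\ge1$, if $x$ is $u$-accurate for $\psi(W_b)$ we obtain
$$P_x\psi(W_b)\le\psi(W_b(s))-b(x)+12u.\tag{5}$$
Removing the clipping only increases $W_b$, so
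$$\psi(W_b(s_0))\le3\max_\pi\langle\hat d^\pi,b\rangle.\tag{6}$$

*Step 1: a bound with slack.* Suppose that a function $E\ge0$ has the following properties.

- (a) $V^*\le\hat V+E+2/K$ at every state.
- (b) At every nonterminal $s$, either $E(s)\ge1$ or $P_{s,a}E\le E(s)$ for all $a$.

Put $b=K\delta+12h^2$ and $G=\hat V+E+\psi(W_b)/K$. We show $V^*\le G$ by backward induction. This is clear at terminal states and when $E(s)\ge1$. When $W_b(s)=1$, it is (a).

In the remaining case, use $P_x\hat V\le\hat V(s)+\delta(x)$, property (b), and (5) with $u=h^2(x)$. For every $x=(s,a)$,
$$P_xV^*\le P_xG\le\hat V(s)+\delta(x)+E(s)+\frac{\psi(W_b(s))-K\delta(x)}K=G(s).$$
This completes the induction. By (6),
$$V^*(s_0)-\hat V(s_0)\le E(s_0)+3\max_\pi\langle\hat d^\pi,\delta+12h^2/K\rangle.\tag{7}$$
For $K=1$, the function $E=0$ satisfies (a) and (b). This proves (1).

*Step 2: constructing the slack.* Let $U=W_{31u}$ and $E=K\psi(U)$. If $U(s)=1$, then $E(s)\ge1$. Otherwise, accuracy for $F_2$ and (5) give
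$$P_xE\le E(s)-19Ku(x).\tag{8}$$
This proves (b).

By (4) and $\hat P_x\hat V\le\hat V(s)$, we have $\hat P_xF_1\le F_1(s)-\widehat{\mathrm{Var}}_x\hat V/K$. The function $F_1$ is a $4$-Lipschitz function of $\hat V$, so accuracy for $F_1$ gives
$$(P_x-\hat P_x)F_1\le8\sqrt{u(x)\widehat{\mathrm{Var}}_x\hat V}+3u(x)\le\widehat{\mathrm{Var}}_x\hat V/K+19Ku(x).$$
Together with (8), this yields $P_x(F_1+E)\le(F_1+E)(s)$ whenever $U(s)<1$. At terminal states and when $U(s)=1$, we have $V^*\le F_1+E$ directly. Backward induction therefore gives $V^*\le F_1+E\le\hat V+2/K+E$, which is (a).

Finally, (6) gives $E(s_0)\le93K\max_\pi\langle\hat d^\pi,u\rangle$, and (7) becomes (2). ∎

### B.3 Tools for the audits

An *encoding* maps the successor of each pair $x$ to one of $D$ symbols, by a known rule that may be randomized. Its *discrepancy* $e(x)$ is the value of $h^2$ between the laws of the symbol under $P_x$ and $\hat P_x$. The *transition encoding* reports the successor itself, so it has $D\le N+2$ and $e=h^2$.

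**Lemma B.3 (Value encoding).** *There is an encoding with $D=O(\log N)$ whose discrepancy $g$ satisfies $\delta(x)\le3\sqrt{g(x)}$. Moreover, for every $\pi$ and $B\subseteq\mathcal X$, with $d=\hat d^\pi$,*
$$\min\Big\{1,\sum_Bd\,\delta\Big\}^2\le36\min\Big\{1,\sum_Bd\Big\}\sum_Bd\,g.\tag{9}$$

*Proof.* Let $Y=\hat V(s')-\hat P_x\hat V\in[-1,1]$. Round $Y$ randomly, without bias, to a neighboring point $Z$ of the grid $\{0\}\cup\{\pm2^{-j}:0\le j\le\lceil\log_2N\rceil\}$. Then $|Z|\le1$ and $Z^2\le4Y^2+1/N$.

Under $\hat P_x$, the symbol $Z$ has mean zero and variance $v(x)\le\min\{1,4\widehat{\mathrm{Var}}_x\hat V+1/N\}$. Under $P_x$, its mean is $(P_x-\hat P_x)\hat V$. By (3),
$$\delta\le2\sqrt{vg}+g.\tag{10}$$
Together with $\delta\le1$, this gives the first claim.

Since $\hat P_x(1-\hat V)\ge1-\hat V(s)\ge0$, we have
$$\widehat{\mathrm{Var}}_x\hat V\le\hat P_x\big[(1-\hat V)^2\big]-(1-\hat V(s))^2.$$
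The expected sum of the right side over an episode of $\hat M$ telescopes and is at most $1$. Thus $\langle d,v\rangle\le5$.

Write $\Gamma=\sum_Bdg$ and $\rho=\min\{1,\sum_Bd\}$, so that $\sum_Bdv\le5\rho$. Recall that $g\le2$. If $\Gamma>1$, then $\rho\ge1/2$ and (9) holds. Otherwise $\Gamma\le2\rho$, and (10) with Cauchy–Schwarz gives
$$\sum_Bd\,\delta\le2\sqrt{5\rho\Gamma}+\sqrt{2\rho\Gamma}\le6\sqrt{\rho\Gamma}.\qquad∎$$

**Lemma B.4 (Auditing one policy).** *Fix an encoding, a policy $\mu$, a nonempty set $T\subseteq\mathcal X$, weights $0<\lambda\le\hat d^\mu$ on $T$, and $\gamma>0$. There is a test that passes with probability at least $1-\beta$ if $M=\hat M$, and with probability at most $\beta$ if $\sum_T\lambda e\ge\gamma$. Its number of episodes is*
$$O\Big(\Big(\frac{\sqrt{|T|D}}\gamma+\frac1{\min_T\lambda}\Big)\log\frac{4|T|}\beta\Big).$$

*Proof.* Let $\Lambda=\sum_T\lambda$. If $\gamma>2\Lambda$, the alternative is impossible and the test passes.

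Otherwise, consider a pair drawn from $\lambda/\Lambda$ together with its symbol. The laws of this object under $M$ and $\hat M$ have $h^2=\sum_T\lambda e/\Lambda$. Let $k$ be the sample size in Lemma B.1 for $|T|D$ points, threshold $\gamma/\Lambda$ and error $\beta/2$. Draw $k$ pairs independently from $\lambda/\Lambda$, and run $\mu$ for
$$n=\Big\lceil\frac{8k}\Lambda+\frac{8\ln(4|T|/\beta)}{\min_T\lambda}\Big\rceil$$
episodes. Reject if some pair is visited less often than it was drawn. Otherwise, match the $j$-th draw of $x$ with its $j$-th observed successor, encode, and apply Lemma B.1.

Matching the draws with the lists defines an i.i.d. sample, whether or not those entries are observed. Our test can pass only if the test of Lemma B.1 accepts this sample. This proves the claim under the alternative.

If $M=\hat M$, the number of visits to $x$ has mean at least $n\lambda(x)$, and the number of draws of $x$ has mean at most $n\lambda(x)/8$. By Chernoff bounds, each crosses $n\lambda(x)/2$ with probability at most $e^{-n\lambda(x)/8}\le\beta/(4|T|)$. A union bound completes the proof. ∎

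The honest prover follows the R-max scheme (Brafman & Tennenholtz, 2002).

**Lemma B.5 (Honest prover).** *For $\tau\in(0,1)$, in time polynomial in $N$ and $1/\tau$, the prover can compute a model $\hat M$ with the following property. With probability at least $0.99$, for every policy, the laws of an episode in $M$ and $\hat M$ are within total variation $\tau$.*

*Proof.* Choose $k=O(N^3/\tau^2)$ so that, with probability $0.995$, the first $k$ entries of every list estimate $P_x$ within total variation $\tau/(4N)$. A pair is *known* after $k$ visits. The model uses these estimates at known pairs and sends all other pairs to $\bot$. While some policy reaches an unknown pair with probability above $\tau/2$ in $\hat M$, find one by dynamic programming and run it.

As long as the current estimates are accurate, episodes of $M$ and $\hat M$ can be coupled to agree up to the first unknown pair, except with probability $\tau/4$. Each run then visits an unknown pair with probability at least $\tau/4$. There are at most $Nk$ such visits, so the expected number of these runs is at most $4Nk/\tau$. By Markov's inequality, a cutoff at $800Nk/\tau$ runs adds at most $0.005$ to the failure probability. On termination, the same coupling bounds the total variation by $\tau/4+\tau/2$. ∎

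**From audits to protocols** Suppose that the verifier uses at most $n$ episodes, and that each audit errs with probability at most $0.01$, both when $M=\hat M$ and under its alternative. The honest prover uses
$$\tau=\min\{1/(100n),\ \alpha/(16N^2)\}.$$
In $\hat M$, all checks pass with probability at least $0.96$. Running them in $M$ changes this probability by at most $n\tau\le0.01$. Moreover, $\hat\pi$ is $2\tau$-optimal in $M$. Completeness follows, provided that the honest model passes the deterministic coverage check given in B.4 or B.5.

For soundness, fix $M$ and a message $\hat M$ for which $\hat\pi$ is not $\varepsilon$-optimal. If $J(\hat\pi)<\hat V(s_0)-\varepsilon/2$, the rollouts reject with probability at least $0.99$. Otherwise,
$$V^*(s_0)-\hat V(s_0)>\varepsilon/2=50\alpha.\tag{11}$$
It therefore suffices to show that (11) implies the alternative of some audit.

### B.4 Analysis for the concentrability case

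*Proof of Theorem 5.4.* Take $K=1$ and omit the bonus audit. If neither (V) nor (T) holds, the right side of (1) is at most $39\alpha$. Thus (11) implies (V) or (T).

Let $T=\{x:\hat w(x)\ge\alpha/(4N)\}$. By linear programming over occupancies, the verifier finds a policy $\mu$ with $\hat w\le2\kappa\hat d^\mu$ on $T$, and rejects if there is none. For the honest model, the policy in Assumption 5.2 is feasible, because
$$\hat w\le\kappa\hat d^\mu+(\kappa+1)\tau\le\kappa\hat d^\mu+\alpha/(8N).$$

Set $\lambda=\hat d^\mu$, so that $\min_T\lambda\ge\alpha/(8\kappa N)$. Pairs outside $T$ contribute at most $\alpha/2$ to the sums in (V) and (T). Hence (T) implies $\sum_T\lambda h^2\ge\alpha/(4\kappa)$. By (9), (V) implies $\sum_T\lambda g\ge\alpha^2/(288\kappa)$.

Apply Lemma B.4 with these two thresholds. The transition audit costs $\tilde O(\kappa N/\varepsilon)$, and the value audit costs $\tilde O(\kappa\sqrt N/\varepsilon^2+\kappa N/\varepsilon)$. All steps take polynomial time. ∎

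### B.5 Analysis for the coverability case

Let $\theta=(\alpha/(6N))^2$, $\mathcal G=\{2^{-j}:j\ge0,\ 2^{-j}>\theta/2\}$ and $\ell=|\mathcal G|$. Then $1+\log_2N\le\ell=O(\log(N/\varepsilon))$.

Call a set $B$ *$p$-reachable* if a single policy has $\hat d^\pi\ge p$ on all of $B$. Let $N_p$ be the number of pairs with $\hat w(x)\ge p$.

**Lemma B.6 (Searching one scale).** *Fix an encoding, $p,\eta\in\mathcal G$ and a power of two $m\le N$. Consider the alternative that some $p$-reachable set $B$ of size $m$ has $e\ge\eta$ throughout. A test distinguishes this alternative from $M=\hat M$ with error $\zeta=1/(100\ell^3)$, using*
$$\tilde O\Big(\frac{N_p\sqrt D}{\sqrt m\cdot pm\eta}+\frac{N}{pm}\Big)\ \text{episodes.}$$

*Proof.* Choose a maximal family $T_1,\dots,T_R$ of disjoint $p$-reachable sets of size $\lceil m/2\rceil$. Then $R\le2N_p/m$.

For each power of two $b\le m$ with $r_b:=2\ell Rb/m\ge1$, draw $\lceil r_b\ln(2/\zeta)\rceil$ indices uniformly and independently from $\{1,\dots,R\}$. For each drawn index $i$, apply Lemma B.4 to $T_i$ and a policy that reaches it, with $\lambda\equiv p$ and $\gamma=bp\eta$. Take $\beta$ to be $\zeta/2$ divided by the total number of these tests, and pass if all of them pass. When $M=\hat M$, the error is at most $\zeta/2$.

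Under the alternative, maximality implies that fewer than $\lceil m/2\rceil$ elements of $B$ lie outside $\bigcup_iT_i$. Thus $\sum_i|B\cap T_i|\ge m/2$. Let $R_b$ count the indices with $|B\cap T_i|\ge b$. The powers of two not exceeding an integer sum to at least that integer, so $\sum_bbR_b\ge m/2$.

Some $b$ therefore has $bR_b\ge m/(2\ell)$, that is, $r_b\ge R/R_b\ge1$. With probability at least $1-\zeta/2$, one of the indices drawn for this $b$ has $|B\cap T_i|\ge b$. Then $\sum_{T_i}pe\ge bp\eta$, and the corresponding test rejects with probability at least $1-\zeta/2$.

The cost for each $b$ is
$$\tilde O\Big(r_b\Big(\frac{\sqrt{mD}}{bp\eta}+\frac1p\Big)\Big)=\tilde O\Big(\frac{R\sqrt D}{\sqrt m\,p\eta}+\frac Rp\Big).$$
Substituting $R\le2N_p/m$ proves the bound. ∎

*Proof of Theorem 5.5.* The verifier rejects if $C(\hat M)>2C$. The honest model passes, since $C(\hat M)\le C+N\tau$. From now on,
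$$N_p\le\min\{N,2C/p\}.\tag{12}$$

*Bonus audit.* Following Kiefer & Wolfowitz (1960), choose $\mu$ to maximize $\sum_x\ln\hat d^\mu(x)$, where the sum is over pairs with $\hat w(x)>0$. Occupancies form a convex polytope, so first-order optimality gives $\sum_x\hat d^\pi(x)/\hat d^\mu(x)\le N$ for every $\pi$. Set
$$\iota=8\ln(300N),\qquad n_0=\Big\lceil\frac{93KN\iota}\alpha\Big\rceil,\qquad u(x)=\min\Big\{1,\frac\iota{n_0\hat d^\mu(x)}\Big\},$$
with $u(x)=1$ if $\hat d^\mu(x)=0$. Then $93K\langle\hat d^\pi,u\rangle\le\alpha$ for every $\pi$.

Run $\mu$ for $n_0=\tilde O(KN/\varepsilon)$ episodes. Pairs with $u(x)=1$ need no test. For the others, reject if there are fewer than $k(x)=\lceil n_0\hat d^\mu(x)/2\rceil$ visits. When $M=\hat M$, this has probability at most $e^{-\iota/8}=1/(300N)$ per pair.

For $i=1,2$, the distributions $P_x$ that violate $u(x)$-accuracy for $F_i$ form a convex set. By (3), all of them have $h^2(x)>u(x)$. Apply Lemma B.2 to the first $k(x)$ entries of the list of $x$. Each test errs with probability at most $e^{-\iota/4}\le1/(300N)$, so the audit errs with probability at most $0.01$.

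If all accuracy conditions hold and neither (V) nor (T) does, the right side of (2) is at most $\alpha+3\alpha+36\alpha$. This contradicts (11). It remains to build the audits for (V) and (T).

*Reduction to one scale.* Let $\pi$ witness (V) or (T), and put $d=\hat d^\pi$. Take $e=g$ in the first case and $e=h^2$ in the second. A pair with $d(x)<\theta$ or $e(x)<\theta$ contributes at most $3\sqrt\theta$ to the relevant sum. Together, such pairs contribute at most $\alpha/2$.

Hence, for some $p,\eta\in\mathcal G$, the set
$$B'=\{x:d(x)\in[p,2p],\ e(x)\in[\eta,2\eta]\}$$
contributes at least $\alpha/(2\ell^2)$ in case (V), or at least $K\alpha/(2\ell^2)$ in case (T). Let $m$ be the largest power of two not exceeding $|B'|$. Any $m$ elements of $B'$ satisfy the alternative of Lemma B.6. Moreover, $\sum_{B'}d\le4pm$ and $\sum_{B'}de\le8pm\eta$.

Put $\alpha'=\alpha/(70\ell^2)$. Using (9) in the first case, we obtain
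$$\text{(V):}\quad\min\{1,pm\}\,pm\eta\ge\alpha'^2,\qquad\qquad\text{(T):}\quad pm\eta\ge K\alpha'.\tag{13}$$
Each audit runs Lemma B.6, with its own encoding, on all triples $(p,\eta,m)$ that satisfy its condition in (13). There are at most $\ell^3$ triples, so each audit errs with probability at most $0.01$.

*Cost.* Both conditions in (13) imply $pm\ge\alpha'$. The second term in Lemma B.6 is therefore $\tilde O(N/\varepsilon)$.

For the value audit, (12) gives
$$N_p\min\{1,pm\}\le\min\{N,2Cm\}\le\sqrt{2CNm}.$$
Since $D=O(\log N)$, the first term is $\tilde O(\sqrt{CN}/\varepsilon^2)$.

For the transition audit, $1/p\le m/(K\alpha')$. By (12), $N_p/\sqrt m\le\min\{N,\sqrt{2CN/(K\alpha')}\}$. Since $D\le N+2$, the first term is
$$\tilde O\Big(\frac N\varepsilon\min\Big\{\frac{\sqrt N}K,\ \frac{\sqrt{C/\varepsilon}}{K^{3/2}}\Big\}\Big).$$
For our choice of $K$, one of the two entries equals $K$. Summing the costs proves the theorem. ∎

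### B.6 Analysis for the lower bounds

**Lemma B.7 (From protocols to tests).** *Suppose that a protocol of cost $n$ is complete on $M_0$, where every policy has value $v_0$. Suppose also that it is sound on a family of MDPs with $V^*(s_0)\ge v_0+2\varepsilon$. Then there is a test without a prover that uses $n'=n+\lceil80(v_0+\varepsilon)/\varepsilon^2\rceil$ episodes, accepts $M_0$ with probability at least $0.85$, and accepts each member of the family with probability at most $0.15$.*

*Proof.* Run the verifier on the unknown system, and let it interact with the honest prover running on a simulation of $M_0$. If it outputs a policy, run that policy for the additional episodes. Accept if the success frequency is at most $v_0+\varepsilon/2$. In all other cases, reject.

By Chebyshev's inequality and monotonicity of binomial tails, the last step distinguishes value $v_0$ from value at least $v_0+\varepsilon$ with error at most $0.05$. On $M_0$ the simulated prover is honest, so completeness applies. On the family, soundness applies. ∎

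*Proof of Theorem 5.6.* Let $R=\lfloor C/3\rfloor$ and $m=\lfloor N/(3R)\rfloor$. The initial state has $R$ actions. Action $i$ leads to a uniformly random state in the $i$-th of $R$ disjoint groups of $m$ states. There the agent chooses $a\in\{\pm1\}$, and succeeds if $a$ equals a fresh label $y$. Such an MDP has $R+2Rm\le N$ pairs, $C(M)=3R\le C$ and $\kappa(M)\le2R$.

In $M_0$ all labels are uniform, so $v_0=1/2$. In $M_{i,\sigma}$, where $\sigma\in\{\pm1\}^m$, the label at state $j$ of group $i$ instead has mean $4\varepsilon\sigma_j$. The optimal value is then $1/2+2\varepsilon$.

Take the test of Lemma B.7. Under $M_0$, some group $i$ is used at most $n'/R$ times in expectation. Modify the test to reject if it needs more than $k=\lfloor10n'/R\rfloor$ episodes in that group. It now accepts $M_0$ with probability at least $0.75$, and each $M_{i,\sigma}$ with probability at most $0.15$.

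The modified test can be simulated from $k$ i.i.d. samples $(j,y)$ of group $i$. The law of these samples under a uniform $\sigma$ is therefore at total variation at least $0.6$ from their law under $M_0$. Their $\chi^2$-divergence is then at least $4(0.6)^2>1$. On the other hand,
$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\frac{16\varepsilon^2}m\sum_j\sigma_j\sigma'_j\Big)^k\le\exp\Big(\frac{128k^2\varepsilon^4}m\Big).$$
It follows that $k\ge\sqrt m/(14\varepsilon^2)$, and hence
$$n'\ge\frac{R\sqrt m}{140\varepsilon^2}.\tag{14}$$
Since $R\sqrt m\ge\sqrt{CN}/6$ and $n'-n=O(1/\varepsilon^2)$, the first claim follows for large $N$. The second is the case $R=1$. ∎

*Proof of Theorem 5.7.* Use layers $0,\dots,L$, each with $m=8\cdot2^L$ states and two actions per state. Take the largest $L$ with $1+2m(L+1)\le N$. Then $L+1\le\log_2N$ and $m=\Omega(N/\log N)$. The initial state has one action, which leads to a uniform state of layer $0$ with probability $2\varepsilon$, and to $\bot$ otherwise.

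*The systems.* In $M_0$, every pair leads to a uniform state of the next layer, and layer $L$ leads to $\bot$. Thus $v_0=0$, $\kappa(M_0)\le2$ and $C(M_0)\le L+2$.

For the alternative, independently *mark* each state of layer $j$ with probability $q_j=2^{-j}$, and give each state an independent, uniformly random *key* action. Denote these choices by $\omega$. A pair is *live* if its state is marked and its action is the key. The transitions of $M_\omega$ are as follows.

- Before layer $L$, live pairs lead to a uniform marked state of the next layer.
- All other pairs before layer $L$ lead to a uniform unmarked state of the next layer.
- In layer $L$, marked states lead to $\top$ and unmarked states to $\bot$.

If a required set is empty, the pair leads to $\bot$. Call $\omega$ *regular* if every layer $j\ge1$ contains both kinds of state. This fails with probability at most $\sum_{i\ge0}e^{-8\cdot2^i}+L2^{-m}<0.01$.

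For regular $\omega$, following the keys has value $2\varepsilon$. Under any policy, the state in a layer is uniform within its class, marked or unmarked. Hence $C(M_\omega)\le1+8\varepsilon(L+1)$.

To bound $\kappa$, let $\mu$ play uniformly with probability $1/2$. Otherwise, let it follow the keys up to a uniformly chosen layer and play uniformly from there. Given entry into layer $0$, it reaches each marked class and takes a prescribed action with probability at least $1/(4(L+1))$. For an unmarked class, this probability is at least $1/8$. Therefore $\kappa(M_\omega),C(M_\omega)\le4\log_2N$.

*Reduction.* Take the test of Lemma B.7. With probability at least $0.99$, at most $k=\lceil200\varepsilon n'\rceil$ of its episodes enter layer $0$. By truncating and padding, we obtain a test with exactly $k$ episodes that start in layer $0$. It accepts $M_0$ with probability at least $0.84$, and a random $M_\omega$ with probability at most $0.16$. We show that this is impossible if
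$$k\le10^{-6}m/(L+1)^2.\tag{15}$$

*The observed graph.* Form a multigraph on the layered states, with one edge for each observed transition between layers. Let $\Sigma$ be the sum, over components, of the squared number of episodes in the component. Call a transcript *good* if the graph is a forest and $\Sigma\le200k$.

Under $M_0$, the observed states are independent and uniform, whatever actions are chosen. Put $r=k(L+1)/m\le10^{-6}$. The expected number of chains of $i$ further distinct episodes that start at a given episode, with consecutive episodes sharing a state, is at most $r^i$. Hence $\mathbb E\Sigma\le k\sum_{i\ge0}r^i\le2k$.

The multigraph and the bipartite incidence graph of episodes and states have the same value of edges minus vertices plus components. So one is a forest exactly when the other is. A cycle of the incidence graph consists of $i\ge2$ distinct episodes and $i$ coincidences, with consecutive coincidences in different layers. For specified episodes and layers, it has probability $m^{-i}$. A cycle therefore occurs with probability at most $\sum_{i\ge2}r^i$. With Markov's inequality for $\Sigma$, the transcript is good with probability at least $0.98$.

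*The likelihood ratio.* Fix the coins of the test and a good transcript that is possible under $M_0$. For an observed transition $(s,a,s')$ into layer $j\ge1$, define
$$\phi_{s,a,s'}(\omega)=\begin{cases}1/q_j&\text{if }(s,a)\text{ is live and }s'\text{ is marked},\\ 1/(1-q_j)&\text{if }(s,a)\text{ is not live and }s'\text{ is unmarked},\\0&\text{otherwise.}\end{cases}$$
Under the prior, $(s,a)$ is live with probability $q_{j-1}/2=q_j$. Thus $\phi_{s,a,s'}$ integrates to one over the mark and key of either endpoint.

Integrating out the leaves of the forest one at a time shows that $\prod\phi$ is a probability density with respect to the prior. Call the resulting law $Q$. Any state can be left until last, so each state has its prior marginal under $Q$. Different components, including isolated states, are independent under $Q$.

Let $Y_j$ be the number of marked states in layer $j$, and let $Z_j$ be the number of episodes that visit one. Let $\mathcal E$ be the event $Z_L=0$, which is required because all episodes in the transcript end in $\bot$. The likelihood ratio of the mixture to $M_0$ equals
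$$\mathbb E_Q\Big[\mathbf 1_{\mathcal E}\prod_{j=1}^L\Big(\frac{mq_j}{Y_j}\Big)^{Z_j}\Big(\frac{m(1-q_j)}{m-Y_j}\Big)^{k-Z_j}\Big],$$
where a factor with exponent zero is one. Since $1/y\ge e^{1-y}$ for $y>0$, the product is at least $e^{-\Xi}$, where
$$\Xi=\sum_{j=1}^L\frac{(Y_j-mq_j)(Z_j-kq_j)}{mq_j(1-q_j)}.$$

Under $Q$, both factors in each numerator have mean zero. A component with $t\ge1$ episodes contributes a sum of at most $t$ Bernoulli$(q_j)$ variables to each of $Y_j$ and $Z_j$. Such a sum has variance at most $t^2q_j(1-q_j)$. By independence of components,
$$\mathrm{Var}_QZ_j\le\Sigma\,q_j(1-q_j),\qquad\mathrm{Var}_QY_j\le(m+\Sigma)\,q_j(1-q_j).$$
Cauchy–Schwarz and (15) now give
$$\mathbb E_Q|\Xi|\le\frac{L\sqrt{\Sigma(m+\Sigma)}}m\le20L\sqrt{k/m}\le0.02.$$
Also, $Q(\mathcal E^c)\le kq_L=8k/m\le0.01$. The likelihood ratio is therefore at least $Q(\mathcal E)-\mathbb E_Q|\Xi|\ge0.97$.

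Consequently, the test accepts a random $M_\omega$ with probability at least $0.97(0.84-0.02)>0.16$, a contradiction. So (15) fails, and $n'=\Omega(N/(\varepsilon\log^3N))$. Since $n'-n=O(1/\varepsilon)$, the theorem follows. ∎

### B.7 Analysis for per-step rewards

*Proof of Corollary 5.8.* Include the time step in the state. Both parties simulate the following MDP with their own coins. After the action at step $t$, stop with probability $1/(H-t+1)$. On stopping, move to $\top$ with probability equal to the observed reward, and to $\bot$ otherwise.

The stopping step is uniform on $\{1,\dots,H\}$, so the value of every Markov policy is divided by $H$. No occupancy increases. The upper bound is then Theorem 5.5 with $N=HSA$, $C=HC_{\rm cov}$ and accuracy $\varepsilon/H$.

For the lower bound, let $H'=\lfloor H/3\rfloor$, let $R$ be the largest power of two not exceeding $C_{\rm cov}/10$, and let $m=\lfloor S/(2R)\rfloor$. As in Domingues et al. (2021), the agent starts in a waiting state and leaves it at a step of its choice, no later than $H'$. It then descends a binary tree to select one of $R$ groups of $m$ states, and guesses a label as in the proof of Theorem 5.6. Success and failure are absorbing. Success pays $1$ in each of the last $H'$ steps, and the condition on $H$ ensures that it is reached by then.

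This system has $2R+2+Rm\le S$ states and coverability at most $6R+4\le C_{\rm cov}$. Label distributions may depend on time, so it is equivalent to the construction of Theorem 5.6 with $RH'$ groups and accuracy $\varepsilon/H'$. By (14), for large $S$ the cost is
$$\Omega\big(H'^3R\sqrt m/\varepsilon^2\big)=\Omega\big(H^3\sqrt{C_{\rm cov}S}/\varepsilon^2\big).\qquad∎$$
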